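# Order-Five Networks Recover a 3-Connected Graph from Its Cycle Space

Claude

*Autonomous unpublished manuscript*

## Abstract

CycleNet encodes the edges of a graph by applying an invariant graph network (IGN) to the projector onto the cycle space, which is the kernel of the Hodge Laplacian $\Delta_1$. This input does not list which edges meet at a node, and its known universality guarantee needs tensors whose order grows with the graph. We show that, on 3-connected graphs, an IGN of order five computes all of $\Delta_1$ from the projector. For every $k\ge5$, order-$k$ networks on the kernel are therefore exactly as expressive on these graphs as order-$k$ networks on the whole operator. The key step is an explicit linear matrix equation whose solution is unique up to scale and gives the positions of the edge midpoints.

With no connectivity assumption, we then prove that order five is universal for basis- and orientation-invariant edge encodings on planar graphs, and that a constant order is universal on every class that excludes a minor. On general graphs the order must be linear in the number of edges. The order-two encoder used in practice cannot determine the girth of a planar graph. Orders three and four remain open.

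## 1 Introduction

Cycles carry much of the structure of molecules and networks, and ordinary message passing largely misses them. Yan et al. [1] proposed to give each edge a position in the cycle space of the graph. Their module, CycleNet, takes an orthonormal basis $\Gamma$ of $\ker\Delta_1$ and computes the edge encoding $\mathrm{IGN}(\Gamma\Gamma^T)$. It follows BasisNet [2], but uses one eigenspace where BasisNet uses all of them.

This design raises two questions.

1. How much is lost by keeping only the kernel?
2. What tensor order does the encoder need?

The analysis in [1] exhibits particular pairs of graphs that the module separates. For universality it appeals to general theorems [3, 4] in which the order depends on the number $m$ of edges, while the implementation uses order two.

Whitney [5] proved that the cycles of a 3-connected graph determine the graph. This does not show that a network of bounded order can recover it. Such networks fail at some polynomial-time tasks [6], including linear equations over $\mathbb Z_2$ [7]. Classical methods for realizing a graph from its cycles choose bases and break ties [8], which an equivariant network cannot do. Nor do known Weisfeiler–Leman (WL) bounds apply, because they assume access to the nodes.

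We replace these choices by one real linear equation. Put $P=\Gamma\Gamma^T$ and $Y=I-P$, and write $\circ$ for the entrywise product. The equation is

$$(P\circ Y)X+(P\circ X^T)Y=0. \tag{1}$$

For a 3-connected graph, its normalized solutions form a line, and any nonzero one reveals the nodes.

Our contributions are the following.

- **The kernel suffices.** On 3-connected graphs, order five recovers $\Delta_1$ from $P$. On these graphs the two inputs are equivalent at every order $k\ge5$ (Theorems 4.1 and 4.2).
- **Universality at constant order.** If $d$-WL, with $d\ge3$, identifies the edge-labeled 3-connected minors of a graph, then order $d+2$ identifies its cycle space and the position of each edge in it (Theorem 4.3). For orientation-invariant encodings, order five is thus universal on all planar graphs, and a constant order is universal whenever a minor is excluded (Corollary 4.4).
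- **Lower bounds.** Universality on all graphs needs order $\Omega(m)$, and order two fails already on planar graphs (Theorem 4.5).

## 2 Related Works

**Cycle-related graph representation learning.** Cycles have entered graph networks as counts [9] and as cells of a complex [10]. The closest work is [1], whose projector encoder we analyze. We do not study its shortest cycle basis variant.

**Positional encodings and the WL hierarchy.** Zhang, Zhao and Maron [11] bound the usual networks on Laplacian eigenprojectors by 3-WL, and Flora et al. [12] study truncated encodings. When nodes and adjacency are given, 4-WL identifies planar graphs [13], and García et al. [14] recently lowered this to 3-WL. Bounds are also known for treewidth, genus and excluded minors [15–17]. We transfer these results to an input with no nodes. To our knowledge, no order independent of $m$ was known to suffice for the projector on planar graphs.

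**Whitney's theorem and graph realization.** Geelen and Gerards [18] characterize graphic matroids by a linear system, which is over $\mathbb Z_2$ and depends on a chosen basis. Equation (1) has a different origin: it describes the quadratic logarithmic derivations of the graphic hyperplane arrangement. The derivation $\sum_v\varphi_v^2\partial_v$ is classical [19], and Mühlherr [20] relates further derivations to vertex separators. Our uniqueness argument is a direct proof of the degree-two case of that picture. Its use for equivariant reconstruction is our contribution.

The reduction to 3-connected pieces uses the decomposition theory of Cunningham and Edmonds and the closure rule from Cunningham's split algorithm [21]. Similar reductions are known for WL on graphs [13, 22] and for matroid isomorphism algorithms [23].

## 3 Preliminaries

**Hodge theory.** Graphs are simple, with $n$ nodes, $m$ edges and no isolated nodes. Edges may carry real labels. After orienting the edges, the incidence matrix $B$ satisfies $(B^T\varphi)_e=\varphi_b-\varphi_a$ for $e=(a,b)$, and $\Delta_1=B^TB$. The matrices $P$ and $Y=I-P$ project orthogonally onto the cycle space $\ker\Delta_1$ and the gradient space $\operatorname{Im}B^T$.

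For distinct edges, $\Delta_1(e,f)=1$ if they share their tail or share their head. It is $-1$ if the head of one is the tail of the other, and $0$ otherwise.

**Whitney's theorems.** A *2-isomorphism* is a bijection of edges that preserves cycles in both directions. An edge bijection is a 2-isomorphism exactly when it preserves $P$ after suitable edges are reversed. If one of the graphs is 3-connected, every 2-isomorphism is induced by an isomorphism [5].

**IGNs and types.** An input is a list of square matrices on a common index set. A $k$-IGN [3] composes permutation-equivariant linear maps on tensors of order at most $k$ with pointwise MLPs.

A *$k$-variable expression* is built from input entries and equality tests by applying arbitrary real functions and summing over an index. It uses at most $k$ index variables, which may be reused. For example, any chain of matrix products needs only three. Two tuples of indices, possibly in different inputs, have the same *$k$-type* if all these expressions agree on them. A function is *$k$-definable* if it depends only on the $k$-type.

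We use two standard facts, both for $k\ge2$ [6, 24, 25].

- On a finite set of inputs of one size, the scalar-, vector- and matrix-valued functions computed by $k$-IGNs are exactly the $k$-definable ones.
- $k$-WL distinguishes two graphs exactly when some $k$-variable expression with no free variables does.

As in [1], 2-WL is color refinement, and 3-WL is the test called two-dimensional in [14]. A test *identifies* a graph if it distinguishes it from every non-isomorphic graph.

## 4 Reading the Graph from the Cycle Projector

### 4.1 Edge encodings

Reversing an edge negates a row and a column of $P$, so the input of CycleNet depends on the orientation. We call $P$, together with any labels, the *oriented input*.

The *arc input* removes this dependence. It is indexed by the $2m$ directed edges, or arcs. It contains the labels, the reversal relation $e\mapsto\bar e$, and $P$ extended by
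$$P(\bar e,f)=P(e,\bar f)=-P(e,f).$$
Reversing all arcs is a symmetry of this input, so an edge has a well-defined type.

Whatever is $k$-definable from the arc input is $k$-definable from the oriented input, under every orientation (Lemma A.1). We prove our positive results for the arc input, and they hold for both.

An *edge encoding* is a function of $P$ that assigns a vector to each edge, is permutation equivariant, and is unchanged by reorientation. Order $k$ is *universal* on a class if, for every $m$, every edge encoding agrees with some $k$-IGN on all $m$-edge members of the class, under all orientations.

### 4.2 A linear equation for edge positions

Let $G$ be connected. For a node function $\varphi$ and an edge $e=ab$, put $\varphi[e]=(\varphi_a+\varphi_b)/2$. Define the *position matrix* $A\in\mathbb R^{m\times m}$ by

$$AP=0,\qquad (AB^T\varphi)_e=\varphi[e]-\frac1m\sum_f\varphi[f]. \tag{2}$$

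Thus $A$ integrates a gradient and evaluates the result at the edge midpoints. Its definition uses the nodes. The following space and operator use only $P$:

$$\mathcal X=\{X:XY=X,\ \mathbf 1^TX=0\},\qquad \mathcal L(X)=(P\circ Y)X+(P\circ X^T)Y.$$

We give $\mathcal X$ the Frobenius inner product.

**Theorem 4.1.** *If $G$ is 3-connected, then $\mathcal L$ is a self-adjoint operator on $\mathcal X$ with spectrum in $[0,2]$. Its kernel is the line spanned by $A$, and its nonzero eigenvalues are $\Omega(n^{-13})$.*

The iteration $X\leftarrow X-\mathcal L(X)/2$ therefore converges to a multiple of $A$, halving the error in polynomially many steps. Each step uses three index variables. A Gaussian start in $\mathcal X$ gives a nonzero limit almost surely. To avoid randomness, we spend two more variables on indexing the starting matrix, which gives order five.

### 4.3 Theoretical analysis

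Proofs are in the appendix.

**Expressiveness of the kernel.** A nonzero multiple of $A$ determines which edges meet.

**Theorem 4.2.** *For every $m$, some 5-IGN maps $P$ to $\Delta_1$ on all 3-connected graphs with $m$ edges. For every $k\ge5$, the $k$-IGNs on $P$ and the $k$-IGNs on $\Delta_1$ compute the same functions on these graphs. They distinguish every two such graphs that $(k-2)$-WL distinguishes.*

**Universality.** Without 3-connectivity, no function of $P$ can see more than the 2-isomorphism class. The next theorem gives a condition under which bounded order reaches this limit.

**Theorem 4.3.** *Let $d\ge3$. Suppose that $d$-WL identifies every simple 3-connected minor of $G$, under every edge labeling. Let $G'$ be any graph. If edges $e$ of $G$ and $e'$ of $G'$ have the same $(d+2)$-type in the arc inputs, then some label-preserving 2-isomorphism from $G$ to $G'$ maps $e$ to $e'$.*

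**Corollary 4.4.** *Order five is universal on planar graphs. Order $O(t)$ is universal on graphs of treewidth at most $t$, and order $O(g+1)$ on graphs of Euler genus at most $g$. Every class that excludes a fixed minor has a constant universal order.*

**Lower bounds.** These statements concern the encoder alone, before any message passing.

**Theorem 4.5.** *Let $k\ge2$.*

1. *If $2k$-WL does not distinguish two graphs, then no $k$-IGN on their arc inputs does.*
2. *There are two oriented 3-connected graphs with $O(k)$ edges that are not 2-isomorphic and whose projectors no $k$-IGN distinguishes.*
3. *There are two oriented planar graphs with 30 edges, of girths 6 and 8, whose projectors no 2-IGN distinguishes.*

Part 1 and Whitney's theorem show that Theorem 4.3 is tight up to about a factor of two on every minor-closed class. If $d\ge3$ is the least value for which its hypothesis holds throughout the class, then the least order $k\ge2$ giving its conclusion for all labeled members lies between $d/2$ and $d+2$.

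## 5 Conclusion

On 3-connected graphs, keeping only the kernel of the Hodge Laplacian costs nothing from order five onward. On planar graphs, the same order computes every orientation-invariant encoding of the cycle space. The least universal order there is three, four or five, and we do not know which.

These are results about expressiveness. The networks depend on $m$, fifth-order tensors are expensive, and we report no experiments. The matrix iteration of Section 4.2 is the most direct candidate for a practical layer.

## References

[1] Z. Yan, T. Ma, L. Gao, Z. Tang, C. Chen, Y. Wang. Cycle invariant positional encoding for graph representation learning. LoG, 2023. arXiv:2311.14333.

[2] D. Lim et al. Sign and basis invariant networks for spectral graph representation learning. ICLR, 2023.

[3] H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. ICML, 2019.

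[4] N. Keriven, G. Peyré. Universal invariant and equivariant graph neural networks. NeurIPS, 2019.

[5] H. Whitney. Congruent graphs and the connectivity of graphs; 2-isomorphic graphs. Amer. J. Math., 1932 and 1933.

[6] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[7] A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. Theoret. Comput. Sci., 2009.

[8] W. T. Tutte. An algorithm for determining whether a given binary matroid is graphic. Proc. AMS, 1960.

[9] G. Bouritsas, F. Frasca, S. Zafeiriou, M. Bronstein. Improving graph neural network expressivity via subgraph isomorphism counting. IEEE TPAMI, 2022.

[10] C. Bodnar et al. Weisfeiler and Lehman go cellular: CW networks. NeurIPS, 2021.

[11] B. Zhang, L. Zhao, H. Maron. On the expressive power of spectral invariant graph neural networks. ICML, 2024.

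[12] J. Flora, M. Black, W.-K. Wong, A. Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671.

[13] S. Kiefer, I. Ponomarenko, P. Schweitzer. The Weisfeiler–Leman dimension of planar graphs is at most 3. J. ACM, 2019.

[14] A. García, P. Montealegre, M. Ríos-Wilson, J. Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788.

[15] M. Grohe, J. Mariño. Definability and descriptive complexity on databases of bounded tree-width. ICDT, 1999.

[16] M. Grohe, S. Kiefer. A linear upper bound on the Weisfeiler–Leman dimension of graphs of bounded genus. ICALP, 2019.

[17] M. Grohe. *Descriptive Complexity, Canonisation, and Definable Graph Structure Theory.* Cambridge, 2017.

[18] J. Geelen, B. Gerards. Characterizing graphic matroids by a system of linear equations. J. Combin. Theory B, 2013.

[19] P. Orlik, H. Terao. *Arrangements of Hyperplanes.* Springer, 1992.

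[20] L. Mühlherr. Separator-based derivations of graphic arrangements. Preprint, 2025.

[21] W. H. Cunningham, J. Edmonds. A combinatorial decomposition theory. Canad. J. Math., 1980. W. H. Cunningham. Decomposition of directed graphs. SIAM J. Algebraic Discrete Methods, 1982.

[22] S. Kiefer, D. Neuen. The power of the Weisfeiler–Leman algorithm to decompose graphs. SIAM J. Discrete Math., 2022.

[23] B. V. R. Rao, J. Sarma. On the complexity of matroid isomorphism problem. Theory Comput. Syst., 2011.

[24] H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS, 2019.

[25] F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR, 2022.

[26] J. Oxley. *Matroid Theory*, 2nd edition. Oxford, 2011.

# Appendix

## A Two lemmas on definability

Definability can be checked on two inputs at a time. They contain finitely many types, so on them every definable function equals an expression. Definable functions are therefore closed under the operations that build expressions. They are also closed under pointwise limits.

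Existential quantifiers, maxima and multisets can be expressed by sums. The projector onto the range of a nonzero positive semidefinite matrix $N$ is 3-definable from $N$, as the limit of $I-(I-N/\operatorname{tr}N)^t$.

We write matrix formulas in an arbitrary orientation. In every sum over edges below, the summand is unchanged when the summation edge is reversed. On the arc input, the sum is thus half the corresponding sum over arcs.

**Lemma A.1 (transfer).** *Fix $p$ parameter indices. Call an $r$-tuple of indices with a tag from a fixed finite set a name. Suppose that the indices of a new input are equivalence classes of names. Suppose also that the set of admissible names, the equivalence and the new entries are $(rk+p)$-definable with the parameters. Then every $k$-definable function of the new input is $(rk+p)$-definable from the names and parameters.*

*Proof.* Induct on expressions, replacing each variable by $r$ variables and treating each assignment of tags separately. Entries and equality tests translate by assumption. A sum over classes becomes a sum over admissible names, with each term divided by the size of its class. ∎

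**Lemma A.2 (restriction).** *Let $k\ge2$, and let $\sim$ be a $k$-definable equivalence relation. The $k$-type of an index determines its $k$-type in the input restricted to its class.*

*Proof.* Induct on expressions, evaluated with all $k$ variables in one class. In a sum over $x_i$, insert the factor $[x_i\sim x_j]$ for some $j\ne i$. ∎

## B Proof of Theorem 4.1

For later use, we determine the kernel in a slightly more general setting. Let $D$ be a positive diagonal matrix. Let $Y$ project onto the *scaled gradient space* $C=\operatorname{Im}(DB^T)$, put $P=I-Y$, and replace $B^T$ by $DB^T$ in (2). Write $y_e$ for column $e$ of $Y$.

**The operator is a sum of squares.** Let $X\in\mathcal X$. The column sums of $P\circ Y$ and $P\circ X^T$ are the diagonal entries of $PY=0$ and $XP=0$. Also $\mathcal L(X)Y=\mathcal L(X)$, so $\mathcal L(X)\in\mathcal X$. For $X'\in\mathcal X$,

$$\langle X',\mathcal LX\rangle=\sum_{e,f}P_{ef}\big(Y_{ef}(X'X^T)_{ef}+X'_{ef}X_{fe}\big), \tag{3}$$

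which is symmetric in $X$ and $X'$. The matrix $P\circ Y$ is a principal submatrix of the projector $P\otimes Y$, and $|P_{ef}|\le1$. Hence $\|\mathcal L\|\le2$.

For $x,x'\in C$, put $R(x,x')=P(x\circ Xx'+x'\circ Xx)$. Expanding the square and using $Y^2=Y$ and $XY=X$ gives

$$\frac12\sum_{j,l}\|R(y_j,y_l)\|^2=\sum_{e,f}P_{ef}\big(Y_{ef}(XX^T)_{ef}+X_{ef}X_{fe}\big)=\langle X,\mathcal LX\rangle. \tag{4}$$

So $\mathcal L$ is positive semidefinite. Since the $y_j$ span $C$, polarization gives

$$\mathcal LX=0\iff x\circ Xx\in C\ \text{ for all }x\in C. \tag{5}$$

**The position matrix is a solution.** Clearly $A\in\mathcal X$. Let $x=DB^T\varphi$ and $\mu=\frac1m\sum_f\varphi[f]$. Then
$$x\circ Ax=DB^T\big(\tfrac12\varphi\circ\varphi-\mu\varphi\big)\in C.$$
Every row of $A$ is nonzero, because $\varphi[e]$ involves two nodes while $\mu$ involves all $n\ge4$.

**There are no other solutions.** Suppose $\mathcal LX=0$, and define linear forms $\alpha_e(\varphi)=(XDB^T\varphi)_e$. By (5), the edge vector with entries $(\varphi_b-\varphi_a)\alpha_e(\varphi)$ is a gradient for every $\varphi$. Integrating along a spanning tree gives quadratic forms $q_v$ with

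$$q_b-q_a=(\varphi_b-\varphi_a)\alpha_e\qquad\text{for every edge }e=(a,b). \tag{6}$$

We propagate coefficients along paths three times.

*First*, consider a monomial $\varphi_i\varphi_j$, allowing $i=j$. It does not occur on the right of (6) if $e$ avoids $i$ and $j$. Since $G-\{i,j\}$ is connected, its coefficient in $q_v$ is the same for all $v\notin\{i,j\}$. After subtracting one common quadratic form from all the $q_v$, we may write
$$q_v=\varphi_v\sum_jc_{vj}\varphi_j.$$
Setting $\varphi_a=\varphi_b$ in (6) now gives

$$c_{aj}=c_{bj}\quad(j\notin\{a,b\}),\qquad c_{aa}+c_{ab}=c_{ba}+c_{bb}.$$

*Second*, $G-j$ is connected, so $c_{vj}$ has a common value $\ell_j$ for all $v\ne j$.

*Third*, the remaining equations read $c_{aa}-\ell_a=c_{bb}-\ell_b$. So $c_{vv}-\ell_v$ is a constant $c$.

With $\ell(\varphi)=\sum_j\ell_j\varphi_j$, we have $q_v=c\varphi_v^2+\varphi_v\ell(\varphi)$. Hence

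$$\alpha_e=c(\varphi_a+\varphi_b)+\ell(\varphi). \tag{7}$$

The condition $\mathbf 1^TX=0$ says that $\sum_e\alpha_e=0$. Subtracting the mean over $e$ from (7) gives $X=2cA$ on $C$. Both matrices vanish on $C^\perp$, so they are equal.

**The spectral gap.** Take $D=I$, any $X\in\mathcal X$, and $\varepsilon^2=\langle X,\mathcal LX\rangle$. Every $x\in C$ equals $\sum_jx_jy_j$. So (4) and Cauchy–Schwarz give
$$\|R(x,x')\|\le\sqrt2\,\varepsilon\|x\|\|x'\|.$$
The columns of $B^T$ have norm at most $\sqrt n$. For $x=B^T\varphi$, every coordinate of $P(x\circ Xx)$ is thus a quadratic form in $\varphi$ with coefficients $O(n\varepsilon)$. Integrating $Y(x\circ Xx)$ gives (6) up to an error $O(n\varepsilon)$ in each coefficient.

Each of the three propagation steps follows paths of length less than $n$, and so multiplies the error by $O(n)$. Thus the product of $\varphi_b-\varphi_a$ with the difference of the two sides of (7) has coefficients $O(n^4\varepsilon)$. Up to sign, these include all coefficients of that difference. Subtracting the mean over $e$, we find that all entries of $(X-2cA)B^T$ are $O(n^4\varepsilon)$.

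The rows of $X-2cA$ lie in $C$, and the nonzero Laplacian eigenvalues of a connected graph are at least $n^{-2}$. Therefore
$$\|X-2cA\|^2\le n^2\cdot mn\cdot O(n^8\varepsilon^2)=O(n^{13}\varepsilon^2).$$
For $X\perp A$, this gives $\langle X,\mathcal LX\rangle=\Omega(n^{-13})\|X\|^2$. ∎

## C Proof of Theorem 4.2

We keep the scaled setting of Appendix B.

**Computing the position matrix.** For parameters $i,j$, let
$$X_0(e,f)=\big([e\in\{i,\bar i\}]-1/m\big)\,Y(j,f).$$
This is the orthogonal projection of the $(i,j)$ matrix unit onto $\mathcal X$. One application of $I-\mathcal L/2$ uses the variables $i,j,e,f$ and one summation variable. So all iterates are 5-definable, and by Appendix B so is their limit

$$K_{ij}(e,f)=\frac{A_{ij}A_{ef}}{\|A\|^2}.$$

**Finding the nodes.** Let $a_e$ be row $e$ of $A$. For arcs $e,f$ on distinct edges, $y_e$ and $y_f$ are linearly independent. Consider the equation

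$$a_e-a_f=\beta y_e+\gamma y_f. \tag{8}$$

All four vectors lie in $C$. Pairing them with $DB^T\varphi$ shows that (8) is equivalent to
$$\varphi[e]-\varphi[f]=\beta D_{ee}(B^T\varphi)_e+\gamma D_{ff}(B^T\varphi)_f\qquad\text{for all }\varphi.$$
If the edges are disjoint, the indicator of the two ends of $e$ violates this identity. If they have a common tail, it holds with $\beta=1/(2D_{ee})$ and $\gamma=-1/(2D_{ff})$. Reversing $e$ negates $\beta$, and reversing $f$ negates $\gamma$. So the arcs have a common tail exactly when (8) has a solution with $\beta>0>\gamma$.

Let $T_{ij}(e,f)$ hold if $e=f$, or if the edges are distinct and this test succeeds with $K_{ij}$ in place of $A$. The test depends only on the inner products of four vectors, and each needs one summation variable. So $T$ is 5-definable. It is the relation "same tail" when $A_{ij}>0$, "same head" when $A_{ij}<0$, and equality when $A_{ij}=0$. Both signs occur, because reversing $j$ negates $A_{ij}$.

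**Lemma C.1.** *Let $k\ge5$, and let the inputs be scaled gradient projectors of labeled 3-connected graphs $H,H'$. If edges $i,i'$ have the same $k$-type, then $(k-2)$-WL does not distinguish $H$ with $i$ marked from $H'$ with $i'$ marked.*

*Proof.* Row $i$ of $A$ is nonzero, so we can choose $j$ with $K_{ij}(i,j)\ne0$. Summing the indicator of the type of $(i,j)$ over its second argument shows that some $(i',j')$ has the same type. In particular $K_{i'j'}(i',j')\ne0$.

In each input, the classes of $T$ with these parameters correspond to the nodes. Two classes are adjacent when one contains an arc whose reverse lies in the other. That arc supplies the label and the mark. Apply Lemma A.1 with $r=1$ and $p=2$. ∎

**Completing the proof.** For distinct edges, $\Delta_1(e,f)=1$ exactly when some $T_{ij}(e,f)$ holds. It equals $-1$ exactly when some $T_{ij}(e,\bar f)$ holds. The diagonal entries are $2$. Thus $\Delta_1$ is 5-definable from $P$.

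Conversely, $Y$ is the projector onto the range of $\Delta_1$, so $P$ is 3-definable from $\Delta_1$. The two inputs therefore give the same $k$-definable functions for $k\ge5$. The last assertion of the theorem follows from Lemma C.1. ∎

## D Proof of Theorem 4.3

**Configurations.** A *configuration* is an orthogonal projector $Y$ on $\mathbb R^E$ with labels on $E$. Its arc input has two signed copies of each element, as before. The columns $y_e$ represent a matroid $M$ with rank function $r$. For a graph this is its cycle matroid, since $\ker Y$ is the cycle space. Isomorphisms of cycle matroids are the 2-isomorphisms.

Any finite family of vectors gives a configuration with the same matroid: take the projector onto the range of its Gram matrix. This operation is 3-definable.

Write $S^c=E\setminus S$ and $\lambda(S)=r(S)+r(S^c)-r(E)$. The matroid is *connected* if $\lambda(S)\ge1$ for all nonempty proper $S$. A *side* is a set with $\lambda(S)=1$ and $2\le|S|\le|E|-2$. We use these standard facts [26, Chapters 6–8].

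- **(F1)** The function $\lambda$ is symmetric and submodular. In a connected matroid, a two-element side is a parallel pair or a series pair.
- **(F2)** Suppose $M$ is connected and $\lambda(S)=1$. Let $p$ span the line in which the spans of $S$ and $S^c$ meet. The matroids on $S\cup\{p\}$ and $S^c\cup\{p\}$ are connected and isomorphic to minors of $M$, and $M$ is their 2-sum. That is, its circuits are their circuits avoiding $p$, together with the unions of one circuit through $p$ from each, with $p$ removed.
- **(F3)** Suppose the cycle matroid of a multigraph without isolated nodes is connected, has at least four elements, and has no side. Then the multigraph is simple and 3-connected.
- **(F4)** Real representations of a graphic matroid are unique up to row operations and nonzero column scaling. So, for a suitable orientation, the range of $Y$ is a scaled gradient space.

We also need the identity

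$$\lambda(S)=\operatorname{rank}Y[S,S^c]. \tag{9}$$

To prove it, let $t$ be the dimension of the space of vectors in $\operatorname{Im}Y$ supported on $S$. This is the multiplicity of the eigenvalue $1$ of $Y[S,S]$. Since
$$Y[S,S]-Y[S,S]^2=Y[S,S^c]\,Y[S,S^c]^T,$$
the number of eigenvalues of $Y[S,S]$ in $(0,1)$ is $\rho=\operatorname{rank}Y[S,S^c]$. Hence $r(S)=t+\rho$. Also $r(S^c)=r(E)-t$, which gives (9).

**The induction.** Put $k=d+2\ge5$. We prove the following claim by induction on $|E|$. The theorem is the case $M=M(G)$.

> Let $M$ and $M'$ be the matroids of two configurations. Suppose that $M$ is isomorphic to a minor of $M(G)$ and that $M'$ is graphic. If $e$ and $e'$ have the same $k$-type, then a label-preserving isomorphism $M\to M'$ maps $e$ to $e'$.

The hypothesis implies that all expressions with no free variables agree on the two inputs. In particular, the inputs have the same size and the same multiset of types. Each case distinction below is definable, so both inputs fall into the same case.

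**Case 1: $M$ is disconnected.** By (9), its components are the connected components of the relation $Y(e,f)\ne0$. They are 3-definable by matrix powers. By Lemma A.2 and induction, elements of the same type lie in isomorphic components, through an isomorphism matching those elements.

The multisets of types agree, so each isomorphism class of components occurs equally often in $M$ and $M'$. Combine the component isomorphisms, using one that maps $e$ to $e'$.

From now on $M$ is connected. If $|E|=1$, the entry $Y(e,e)$ and the label determine it. Otherwise, $e$ and $f$ are parallel exactly when $Y(e,f)^2=Y(e,e)Y(f,f)$. They are in series exactly when the same equation holds for $I-Y$. Both are definable equivalence relations.

**Case 2: all elements are parallel, or all are in series.** Every bijection is a matroid isomorphism. Choose one that preserves labels and maps $e$ to $e'$. This case covers $|E|\in\{2,3\}$.

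**Case 3: $|E|\ge4$ and there is no side.** By (F3) and (F4), the configurations are scaled gradient projectors of simple 3-connected graphs $H,H'$, where $H$ is a minor of $G$. Apply Lemma C.1, treating the mark as part of the label. Since $d$-WL identifies the marked graph $H$, the required isomorphism exists.

**Case 4: there is a side, and Case 2 does not apply.** We find a definable family of disjoint sides, replace each by one element, and glue the resulting isomorphisms.

*Detecting sides.* For distinct elements $a,b$ with $Y(a,b)\ne0$, define a directed graph on $E\setminus\{a,b\}$ by
$$x\to z\iff Y(a,b)Y(x,z)\ne Y(a,z)Y(x,b).$$
Let $S$ contain $a$ and avoid $b$. The block $Y[S,S^c]$ has rank one exactly when all its $2\times2$ minors containing $(a,b)$ vanish. By (9), $\lambda(S)=1$ exactly when no arrow leaves $S$.

For $c\notin\{a,b\}$, let $S(a,b,c)$ consist of $a$ and the elements reachable from $c$, including $c$. This is the smallest set with $\lambda=1$ that contains $a,c$ and avoids $b$. Reachability uses the variables $a,b,c,x,z$, so membership in this set is 5-definable.

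Every side $S$ contains such a set: choose a nonzero entry $(a,b)$ of $Y[S,S^c]$ and another element $c\in S$. Hence the existence of a side and the minimum side size $s$ are definable. The sides of size $s$ are exactly the sets $S(a,b,c)$ of that size. Lying in a common such side is 5-definable, by quantifying over $a,b,c$.

*Choosing disjoint sides.* If there are parallel pairs, let $\mathcal S$ consist of the parallel classes with at least two elements. Each has $\lambda=1$. Its complement is nonempty because Case 2 does not apply, and is not a single element because that element would be a coloop. So each is a side. If there are series pairs but no parallel pairs, use the series classes, by duality.

Otherwise $s\ge3$ by (F1), and we let $\mathcal S$ consist of all sides of size $s$. Suppose that two distinct ones, $S$ and $T$, intersect. Since $s\le|E|/2$, the sets $S\cap T$, $S\cup T$, $S\setminus T$ and $T\setminus S$ are nonempty and proper. By (F1),
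$$\lambda(S\cap T)+\lambda(S\cup T)\le2,\qquad \lambda(S\setminus T)+\lambda(T\setminus S)\le2.$$
All four values are therefore $1$. Minimality of $s$ forces $|S\cap T|=|S\setminus T|=1$, contradicting $s\ge3$.

In each case, $\mathcal S$ is a nonempty family of disjoint sides, and lying in a common member is 5-definable.

*Defining a new element for each side.* For $S\in\mathcal S$, let $u_S$ be a unit vector spanning the column space of $Y[S,S^c]$, extended by zero outside $S$. Put $p_S=Yu_S$.

This vector spans the line in (F2). Indeed, choose $b\notin S$ for which the restriction $w$ of $y_b$ to $S$ is nonzero. Then $w$ is a multiple of $u_S$, and
$$Yw=y_b-Y(y_b-w)$$
lies in both spans. It is nonzero because $\langle y_b,Yw\rangle=\|w\|^2$.

For $x,z\in S$, the matrix $N(x,z)=\sum_{b\notin S}Y(x,b)Y(b,z)$ is definable, and it is a positive multiple of $u_Su_S^T$. An arc $x$ with $N(x,x)>0$ therefore names one of the vectors $\pm u_S$, namely $N(x,\cdot)/\|N(x,\cdot)\|$. Two such arcs name the same vector exactly when $N(x,z)>0$. So the two signs of $p_S$ are named by single arcs. Their inner products with each other, with the other $p_T$, and with the $y_f$ are definable by matrix products.

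*Pieces and reduction.* The *piece* of $S$ is the configuration of the vectors $\{y_f:f\in S\}$ together with $p_S$, which receives a fixed fresh label. Apply Lemma A.1 with $r=1$ and $p=0$ to the disjoint union of the pieces, and then apply Lemma A.2. It follows that the type of $f\in S$ determines both its type in the piece and the multiset of all types in that piece.

The *reduced configuration* replaces each $S\in\mathcal S$ by $p_S$, with a fresh label encoding that multiset. We use the same encoding in both inputs. By Lemma A.1, the type of an element determines the reduced type of its image. Here the image of $f$ is $p_S$ if $f\in S$, and is $f$ itself if $f$ lies in no member of $\mathcal S$.

We can perform the replacements one at a time, because replacing $S$ does not change the line belonging to another side $T\in\mathcal S$. To see this, write $p_T=v+v'$ with $v$ in the span of $S$ and $v'$ in the span of $(S\cup T)^c$. Then $v=p_T-v'$ also lies in the span of $S^c$, so it is a multiple of $p_S$.

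By (F2), the pieces and the reduced matroid are isomorphic to minors of $M$, and $M$ is recovered from them by 2-sums. The same holds for $M'$. All these matroids have fewer than $|E|$ elements.

*Gluing.* By induction, there is an isomorphism of the reduced matroids that preserves labels and matches the images of $e$ and $e'$. If it maps $p_S$ to $p_{S'}$, the two pieces have the same multiset of types. By induction they are isomorphic, and the fresh label forces $p_S\mapsto p_{S'}$. If $e\in S$, we can also require $e\mapsto e'$, since these elements have the same type in their pieces.

By the description of circuits in (F2), these maps combine into the required isomorphism $M\to M'$. ∎

## E Proof of Corollary 4.4

Suppose that the hypothesis of Theorem 4.3 holds throughout a class. Edges with the same $(d+2)$-type in the oriented input have the same type in the arc input, so a 2-isomorphism matches them. This bijection preserves $P$ up to reorientation, and every edge encoding therefore takes the same value on them. So every edge encoding is $(d+2)$-definable on the class. For each $m$ there are finitely many inputs, and a $(d+2)$-IGN computes the encoding on all of them.

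**Planar graphs.** García et al. [14] prove that 3-WL identifies every vertex- and arc-colored 3-connected planar graph. Take $d=3$.

**The other classes.** For unlabeled graphs, identification by $d_0$-WL holds with $d_0=O(t)$ for treewidth at most $t$ [15], with $d_0=O(g+1)$ for Euler genus at most $g$ [16], and with a constant $d_0$ for graphs excluding $K_h$ as a minor [17]. All three classes are minor-closed.

To compare labeled graphs $H,H'$ with $H$ 3-connected, we may assume that both have minimum degree at least three, since otherwise 2-WL distinguishes them. Number their labels $1,2,\ldots$. Subdivide each edge with label $\ell$ and attach $\ell$ leaves to the new node. The resulting graph determines the labeled graph. The construction preserves the genus bound, a treewidth bound $t\ge2$, and exclusion of $K_h$ for $h\ge4$. Every new node is named by a pair of old nodes and a tag. By Lemma A.1, we can take $d=\max(4,2d_0)$. ∎

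## F Proof of Theorem 4.5

**Part 1.** An arc is named by two nodes. We have $Y=B^TL^+B$, where $L=BB^T$. On any two graphs, $L^+$ is given by one polynomial in $L$, so it is 3-definable. Each entry of the arc input is thus a 4-definable function of four nodes. Apply Lemma A.1 with $r=2$. The same proof applies to the oriented inputs if $2k$-WL fails to distinguish the directed graphs.

**Part 2.** By [6], there are non-isomorphic graphs $F,F'$ with $O(k)$ nodes and edges that $4k$-WL does not distinguish. Subdivide every edge, and orient both halves away from the new node. Then add three nodes in turn, joining each to all earlier nodes by outgoing edges.

The results are 3-connected and have $O(k)$ edges. They are not isomorphic as undirected graphs: deleting three nodes adjacent to all others recovers the subdivision, which determines the original graph. By Whitney's theorem, they are not 2-isomorphic.

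Their nodes are named by pairs of old nodes with tags. By Lemma A.1, $2k$-WL does not distinguish the directed graphs. Now apply Part 1.

**Part 3.** A *short gadget* is a path with two edges. A *long gadget* consists of two internally disjoint paths, with four edges each, between the same ends. Split the edges of $K_4$ into a triangle and a star.

To form $G$, replace the triangle edges by short gadgets and the star edges by long ones. To form $G'$, do the reverse. Both graphs are planar and have 30 edges, and their girths are 6 and 8. On each gadget path, orient half the edges in each direction.

Orient $K_4$ arbitrarily. Let $u_i$ be the unit vector proportional to the evenly divided flow through gadget $i$. For a long gadget, let $z_i$ be the unit vector of its internal cycle. These vectors are orthonormal, and $u_i$ carries net flow $1/\sqrt2$ through either kind of gadget. Hence, in both graphs,

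$$P=\sum_{i\text{ long}}z_iz_i^T+\sum_{i,j}Q_{ij}u_iu_j^T,$$

where $Q$ is the cycle projector of $K_4$. Its entries are $1/2$ on the diagonal, $\pm1/4$ for adjacent edges, and $0$ for opposite edges.

In both graphs, each gadget is adjacent to the other two of its kind and to exactly two of the other kind. The rows of $P$ therefore have the following entries, where $\pm c\ (\times r)$ means $r$ entries of each sign.

| Row | Diagonal | Other short columns | Other long columns |
|---|---|---|---|
| short | $\frac14$ | $-\frac14\ (\times1)$, $\pm\frac18\ (\times2)$ | $\pm\frac1{16}\ (\times8)$, $0\ (\times8)$ |
| long | $\frac3{16}$ | $\pm\frac1{16}\ (\times2)$, $0\ (\times2)$ | $\frac3{16}\ (\times1)$, $-\frac3{16}\ (\times2)$, $\pm\frac1{16}\ (\times2)$, $\pm\frac1{32}\ (\times8)$ |

By induction on expressions, the value of a two-variable expression at $(e,f)$ depends only on the kinds of $e$ and $f$, on whether $e=f$, and on $P(e,f)$. The table shows that this dependence is the same in both graphs. So all two-variable expressions with no free variables agree, and no 2-IGN distinguishes the projectors. ∎
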